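# Envelope Theorems without Optimality for Programs Smooth in the Action

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonconvex constrained programs with $n\ge2$ decision variables. The data are $C^{n-1,1}$ in the action and absolutely continuous in a scalar parameter, locally uniformly in the action. At all but countably many parameter values, choose any solution of the Lagrange conditions, optimal or not. If the resulting payoff is continuous, and the parameter derivative of the Lagrangian exists almost everywhere and has an integrable upper bound, then the payoff is the integral of that derivative. If the payoff has bounded variation, it has no Cantor part. No constraint qualification and no regularity of the selection are needed. Both statements fail for $C^{n-1,\alpha}$ data, $\alpha<1$. We apply the results to nonconvex control problems with $C^\infty$ data. Assign to each feasible initial condition a normal Pontryagin extremal made of finitely many arcs from a countable list of smooth regimes. These extremals are all optimal if and only if their payoff has no upward jumps along admissible paths.

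## 1 Introduction

The envelope theorem has two traditional proofs. The older one (Samuelson [20]) differentiates the payoff along a decision rule and uses the first-order condition to cancel the indirect effect. It does not use optimality, but it needs a regular decision rule. The newer one (Milgrom and Segal [11]) compares the payoffs of optimal choices at two parameter values. It allows any decision rule, but it needs global optimality.

Work on constrained programs has mostly followed the second route. Rincón-Zapatero and Santos [18] and Marimon and Werner [10] treat convex programs. Without convexity, Gauvin and Dubeau [8] bound the directional derivatives of the value function under the Mangasarian-Fromovitz Constraint Qualification (MFCQ). Morand, Reffett and Tarafdar [12], our starting point, obtain exact derivatives under the strict form of that condition, which makes multipliers unique (see also [13] and Clausen and Strub [5]). Recently, Bolte, Pauwels and Traoré [3] showed that, under MFCQ and for data definable in an o-minimal structure, every optimal primal-dual pair gives the derivative of the value function almost everywhere along every absolutely continuous path.

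For choices not known to be optimal, the closest result is due to Sinander [23]. He shows that the envelope formula is equivalent to an integrated, or "outer", first-order condition together with absolute continuity of the payoff. This leaves open what the ordinary first-order conditions imply on their own. The question matters in nonconvex models, where these conditions are often all that one can verify, and where their solutions may be numerous, degenerate and discontinuous in the parameter.

In this paper we answer it for programs that are $C^{n-1,1}$ in $n$ decision variables and satisfy a local form of Milgrom and Segal's bound in the parameter. Select any solution of the Lagrange conditions at all but countably many parameter values, and let $v$ be the payoff. We prove three things.

First, suppose that $v$ is continuous, and that the parameter derivative of the Lagrangian exists almost everywhere and has an integrable upper bound. Then the integral envelope formula holds (Theorem 7 and Corollary 8). Absolute continuity of $v$ is part of the conclusion. On a fixed choice set, optimality in Milgrom and Segal's theorem can thus be replaced by the first-order conditions and continuity of the payoff (Corollary 9). The order of smoothness is sharp in the Hölder scale (Proposition 10).

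Second, if $v$ has bounded variation, it is the sum of an absolutely continuous function and its jumps. Shadow prices and jumps therefore account for the entire value of a resource (Proposition 11).

Third, since the theorem does not assume optimality, it can be used to prove optimality. Morand, Reffett and Tarafdar observe that nonconvex programs generally have no necessary and sufficient first-order theory. We obtain one for *families* of extremals in $C^\infty$ control problems, provided the extremals are normal and consist of finitely many arcs from a countable list of smooth regimes (Theorem 13).

Our conclusions hold almost everywhere or in integrated form, so they do not replace the results of [12] at a prescribed parameter value. We also take the existence of multipliers as given.

Our method belongs to the Morse-Sard tradition (Morse [15], Bates [2], Moreira [14]; see Barbet et al. [1] for uses in optimization). For jointly smooth families satisfying a transversality condition, selections of critical values have been studied as "graph selectors" (Paternain, Polterovich and Siburg [16]). We assume neither joint smoothness nor transversality. The main tool is a stability estimate for critical values, which takes the place of the inequality $|\max u_1-\max u_2|\le\sup|u_1-u_2|$.

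Section 2 describes the programs. Section 3 proves the envelope theorems, and Section 4 contains the examples and applications. The appendix lists the facts from real analysis that we use.

## 2 Programs and Stationary Values

Let $A\subset\mathbb R^n$ be open, with $n\ge2$ (add a dummy variable if necessary). Given $F=(f,g):A\times[0,1]\to\mathbb R\times\mathbb R^q$, consider

$$V(t)=\sup\{f(a,t): a\in A,\ g(a,t)\le0\}, \tag{2.0.1}$$

with Lagrangian $L(a,\lambda;t)=f(a,t)-\lambda\cdot g(a,t)$. As no constraint qualification is imposed, an equality constraint may be written as two inequalities.

**Assumption 1:**

(a) *For each $t$, $F(\cdot,t)$ is $C^{n-1,1}$: it has locally Lipschitz derivatives of order $n-1$.*

(b) *For each compact $K\subset A$ there is an integrable $b$ such that $|F(a,t')-F(a,t)|\le\int_t^{t'}b$ for all $a\in K$ and $t<t'$.*

Part (a) requires no uniformity in $t$. Part (b) holds when data that are locally Lipschitz in $(a,s)$, with $s\in\mathbb R^m$, are evaluated along an absolutely continuous path $s(t)$.

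**Definition 1** *A pair $(a,\lambda)\in A\times\mathbb R^q$ is stationary at $t$ if*

$$g(a,t)\le0,\qquad \lambda_ig^i(a,t)=0\ \text{ for all } i,\qquad \nabla_aL(a,\lambda;t)=0.$$

*Its value is $f(a,t)=L(a,\lambda;t)$.*

The signs of the multipliers are unrestricted, so every Karush-Kuhn-Tucker (KKT) pair is stationary.

**Definition 2** *A branch is a function $v:[0,1]\to\mathbb R$ together with a stationary pair $(a(t),\lambda(t))$ of value $v(t)$ for each $t$ outside a countable set. The pairs may come from different members of a countable family of programs, each with its own $A$, $n$ and $q$.*

The selection need not be measurable. When a family is used, Assumption 1 is imposed on each member. Families cover integer choices, and they are essential in Section 4.3.

Families also cover kinks. Let $f$ be a continuous selection of finitely many functions $f^l$ satisfying Assumption 1. Each Clarke subgradient of $f$ in $a$ is a convex combination $\sum\theta_l\nabla_af^l$ over the active indices (Scholtes [21], Proposition 4.3.1). A nonsmooth KKT point is then stationary for the program with an active $f^{l_0}$ as objective and the additional constraints $f^l-f^{l_0}\le0$, $l$ active. Its Lagrangian is $\sum\theta_lf^l-\lambda\cdot g$.

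Given a branch, freeze the pair chosen at $t$ and put $\ell_t(t')=L(a(t),\lambda(t);t')$, so that $\ell_t(t)=v(t)$. The *lower and upper envelopes* are

$$e^-(t)=\liminf_{t'\to t}\frac{\ell_t(t')-\ell_t(t)}{t'-t},\qquad e^+(t)=\limsup_{t'\to t}\frac{\ell_t(t')-\ell_t(t)}{t'-t}.$$

When they agree, we write $e(t)=\partial_tL(a(t),\lambda(t);t)$ for their common value. All balls $B(z,r)$ below are closed.

## 3 Envelope Theorems for Stationary Values

We first compare critical values of nearby functions. We then show that $v$ is tangent to $\ell_t$ for almost every $t$, and finally we integrate this property.

### 3.1 Stability of Critical Values

A *critical pair* in $\mathbb R^N$ is a pair $(u,z)$ such that $u$ is $C^\infty$ near $z$ and $\nabla u(z)=0$. The next lemma compares two different functions by means of the induction on dimension introduced by Morse [15]. A related decomposition, for jointly smooth families, is in Moreira [14].

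**Lemma 3** *Fix $N\ge0$ and $k\ge2$. The critical pairs in $\mathbb R^N$ can be divided into countably many classes, each with constants $C_0\ge1$ and $\rho>0$, with the following property. Let $(u_1,z_1)$ and $(u_2,z_2)$ be in the same class, and let $|z_2-z_1|\le r\le\rho$. Then both functions are defined on $B(z_1,C_0r)$, and for every $c\in\mathbb R$,*

$$|u_2(z_2)-u_1(z_1)-c|\le C_0\Big(\sup_{B(z_1,C_0r)}|u_2-u_1-c|+r^k\Big). \tag{3.1.1}$$

**Proof.** The cases $N=0$ and $r=0$ are trivial. Assume the lemma in dimension $N-1$.

It suffices to treat polynomials of degree at most $k$. Indeed, let $P$ be the Taylor polynomial of $u$ at $z$ of degree $k$. Sort the pairs by the class of $(P,z)$, and by an integer $M$ such that $u$ is defined and $|u(y)-P(y)|\le M|y-z|^k$ on $B(z,1/M)$. For small $\rho$, replacing $u_i$ by $P_i$ changes the supremum in (3.1.1) by at most a constant times $r^k$, and leaves the left side unchanged.

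The constant polynomials form one class. For any other polynomial $u$, let $j+1\ge2$ be the lowest positive order of a derivative that does not vanish at $z$. Choose a multi-index $\alpha$ with $|\alpha|=j$ and a coordinate, say the last, such that $w=\partial^\alpha u$ satisfies $\partial_Nw(z)\ne0$. Note that $w(z)=0$.

Write $\bar z$ for the first $N-1$ coordinates of $z$. Near $z$, the set $\{w=0\}$ is the graph of a $C^\infty$ function $\phi$. Put $\hat u(x)=u(x,\phi(x))$. Then $(\hat u,\bar z)$ is a critical pair in $\mathbb R^{N-1}$.

Sort the pairs $(u,z)$ by $\alpha$, by the chosen coordinate, and by the class of $(\hat u,\bar z)$, whose constants we call $\hat C,\hat\rho$. Sort them also by an integer $M$ such that $\phi$ is defined and $M$-Lipschitz on $B(\bar z,1/M)$, and

$$|\partial_Nw(y)|\ge1/M,\qquad|\nabla u(y)|\le M|y-z|^j\qquad\text{on }B(z,1/M).$$

Let $C_1=1+(1+M)(\hat C+1)$ and $\rho=\min\{\hat\rho,1/(MC_1)\}$. Take two pairs in one class, and set

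$$B=B(z_1,C_1r),\qquad\eta=\sup_B|u_2-u_1-c|.$$

For $x\in B(\bar z_1,\hat Cr)$, both points $y_i=(x,\phi_i(x))$ lie in $B$. Since $j\ge1$, fact (F1) of the appendix gives $|w_2-w_1|\le C_2\eta r^{-j}$ on $B$. As $w_1(y_1)=w_2(y_2)=0$,

$$|w_1(y_2)-w_1(y_1)|=|w_1(y_2)-w_2(y_2)|\le C_2\eta r^{-j}.$$

The points $y_1,y_2$ differ only in the last coordinate, so $|y_2-y_1|\le MC_2\eta r^{-j}$. Since $|\nabla u_1|\le M(C_1r)^j$ on $B$, the powers of $r$ cancel:

$$|u_1(y_2)-u_1(y_1)|\le C_3\eta,\qquad C_3=M^2C_1^jC_2.$$

Hence $|\hat u_2-\hat u_1-c|\le(1+C_3)\eta$ on $B(\bar z_1,\hat Cr)$. As $\hat u_i(\bar z_i)=u_i(z_i)$, the induction hypothesis gives (3.1.1) with $C_0=\max\{C_1,\hat C(1+C_3)\}$. ■

The next statement is a case of Ferry's lemma (see Fathi, Figalli and Rifford [6]). We include a proof.

**Lemma 4** *Let $n\ge2$ and $E\subset\mathbb R$. If $a:E\to\mathbb R^n$ satisfies $|t_2-t_1|\le C|a(t_2)-a(t_1)|^n$ on $E$, then $E$ is null.*

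**Proof.** Use the maximum norm, and assume without loss of generality that $a(E)$ is bounded. The inverse of $a$ extends to a map $\theta$ on the closure $X$ of $a(E)$, with $|\theta(x)-\theta(x')|\le C|x-x'|^n$. Let $X_\delta$ be the closed $\delta$-neighborhood of $X$. Take the cubes of a grid of side $\delta$ that meet $X$, and cut each into $N^n$ equal subcubes.

If every subcube of a cube $Q$ meets $X$, any two points of $X\cap Q$ are joined by at most $N$ steps in $X$, each of length at most $2\delta/N$. Then $\theta(X\cap Q)$ has diameter at most $C2^nN^{1-n}\delta^n$. Otherwise $Q$ has a subcube inside $X_\delta\setminus X$, and the diameter is at most $C\delta^n$. Thus the measure of $\theta(X)$ is at most

$$C2^nN^{1-n}\operatorname{vol}(X_\delta)+CN^n\operatorname{vol}(X_\delta\setminus X).$$

Let $\delta\to0$ and then $N\to\infty$. ■

### 3.2 Tangency Almost Everywhere

Call $F$ *calm at $t$* if for each compact $K\subset A$ we have $\sup_K|F(\cdot,t')-F(\cdot,t)|=O(|t'-t|)$ as $t'\to t$. Assumption 1(b) implies calmness almost everywhere. We state the next theorem without that assumption, because we will apply it after a discontinuous change of parameter.

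**Theorem 5** *Let $t$ range over an interval, let Assumption 1(a) hold, and let $v$ be any real function. For almost every $t$ at which $F$ is calm, every stationary pair $(a,\lambda)$ at $t$ of value $v(t)$ satisfies*

$$\liminf_{t'\to t}\frac{|v(t')-L(a,\lambda;t')|}{|t'-t|}=0. \tag{3.2.1}$$

**Proof.** Let $E$ be the set of points of calmness at which some such pair $(a(t),\lambda(t))$ violates (3.2.1). To show that $E$ is null, we may split it into countably many parts and treat each separately.

*Step 1: reduction to independent constraints.* Fix $t\in E$. Let $I$ be the active set at $a(t)$, and let $I_0\subset I$ index a basis of the span of the active gradients. In the affine space of multipliers at $a(t)$, the coordinates in $I\setminus I_0$ are free and determine the others continuously.

By calmness, replacing $\lambda(t)$ by another multiplier $\tilde\lambda$ changes $L(a(t),\lambda(t);t')$ by at most a constant times $|\tilde\lambda-\lambda(t)|\,|t'-t|$. A small change therefore preserves the failure of (3.2.1), and we may take the free coordinates to be rational.

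Split $E$ so that $I$, $I_0$ and these rational numbers are constant. Replace $f$ by $f-\sum_{I\setminus I_0}\lambda_ig^i$, and keep only the constraints in $I_0$. This leaves the Lagrangians unchanged. For $t\in E$ we now have $g(a(t),t)=0$, and $\nabla_ag(a(t),t)$ has independent rows.

*Step 2: uniform constants.* Let $P_t$ be the Taylor polynomial of $F(\cdot,t)$ at $a(t)$ of degree $n-1$. Put

$$u_t(a,\lambda)=(1,-\lambda)\cdot P_t(a),\qquad z_t=(a(t),\lambda(t)).$$

By Step 1, $(u_t,z_t)$ is a critical pair in the variables $(a,\lambda)$, and $u_t(z_t)=v(t)$. Split $E$ so that all these pairs lie in one class of Lemma 3, with $k=n$. Split it again so that, for one integer $M$ and all $t\in E$:

(i) $B(a(t),1/M)\subset A$, and $|F(a,t)-P_t(a)|\le M|a-a(t)|^n$ on this ball;

(ii) $|F(a,t')-F(a,t)|\le M|t'-t|$ on this ball when $|t'-t|\le1/M$;

(iii) $|v(t')-L(a(t),\lambda(t);t')|\ge|t'-t|/M$ when $|t'-t|\le1/M$;

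(iv) $\lambda(t)$ and the Taylor coefficients defining $P_t$ are bounded by $M$, and $|\xi\nabla_ag(a(t),t)|\ge|\xi|/M$ for all $\xi$.

Below, $C$ denotes constants that depend only on the dimensions, on $M$ and on the class. After a last splitting, the diameter of $E$ is as small as we wish in terms of these.

*Step 3: distinct parameters have distant actions.* Take $t_1\ne t_2$ in $E$, and use subscripts $1,2$ for the associated objects. Put

$$R=|t_2-t_1|^{1/n},\qquad d=|a_2-a_1|.$$

We claim that $R\le Cd$. By Lemma 4, this will finish the proof. We may suppose that $d\le R$.

By (i), (ii) and then (F1),

$$|P_2-P_1|\le CR^n,\qquad|\nabla(P_2-P_1)|\le CR^{n-1}\qquad\text{on }B(a_1,R). \tag{3.2.2}$$

Also $|L(a_1,\lambda_1;t_2)-u_2(z_1)|\le Cd^n$ by (i). Thus (iii) gives

$$R^n\le C|u_2(z_2)-u_2(z_1)|+Cd^n. \tag{3.2.3}$$

Suppose first that $n=2$. Then $u_1(\cdot,\lambda_1)$ is affine with zero gradient, hence constant. Moreover $u_2(z_2)=u_2(a_2,\lambda_1)$, because $g(a_2,t_2)=0$. So $u_2(z_2)-u_2(z_1)$ is the increment of $(u_2-u_1)(\cdot,\lambda_1)$ between $a_1$ and $a_2$. By (3.2.2) its absolute value is at most $CdR$, and (3.2.3) gives the claim.

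Now let $n\ge3$. Stationarity at $t_2$ gives

$$(\lambda_2-\lambda_1)\nabla_ag(a_2,t_2)=\nabla_au_2(a_2,\lambda_1).$$

By (3.2.2), the right side is within $CR^{n-1}$ of $\nabla_au_1(a_2,\lambda_1)$, whose norm is at most $Cd$ by stationarity at $t_1$. By (iv),

$$r:=|z_2-z_1|\le C(d+R^2). \tag{3.2.4}$$

If $C_0r\le R$, then (3.2.2) bounds the gradient of $u_2-u_1$ by $CR^{n-1}$ on $B(z_1,C_0r)$. Lemma 3, with $c=(u_2-u_1)(z_1)$, yields

$$|u_2(z_2)-u_2(z_1)|\le C(rR^{n-1}+r^n).$$

Since $d\le r\le R$, (3.2.3) gives $R\le Cr$. This inequality is immediate if $C_0r>R$. In both cases (3.2.4) gives $R\le C(d+R^2)$, and the claim follows because $R$ is small. ■

### 3.3 Integral Envelopes

An almost everywhere statement cannot by itself exclude a payoff that behaves like the Cantor function. To do so, we use the level of the payoff as a new parameter. First passage times play a similar role in Zygmund's monotonicity criterion (see Saks [19]). The terms *jump function* and *no upward jumps* are defined in the appendix.

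**Lemma 6** *Under Assumption 1, let $v$ be a branch, and let $J$ be a jump function such that $v-J$ has no upward jumps. Let $h$ be integrable. Suppose that, for almost every $t$, either $e^+(t)\le h(t)$ or $v$ is differentiable at $t$ with $v'(t)\le h(t)$. Then $v(t)-J(t)-\int_0^th$ is nonincreasing.*

**Proof.** Put $\Phi_0(t)=\int_0^th$ and $w=v-J-\Phi_0$. Then $w$ has no upward jumps. Suppose that $w(t_0)<w(t_1)$ for some $t_0<t_1$. For $y\in(w(t_0),w(t_1))$ define

$$\tau(y)=\inf\{t\in[t_0,t_1]:w(t)>y\}.$$

The absence of upward jumps gives $\tau(y)>t_0$. Since $w\le y$ on $[t_0,\tau(y))$, it also gives $w(\tau(y))\le y$. Hence $\tau(y)$ is a limit from the right of points at which $w>y$, and so $w(\tau(y))\ge y$. It follows that $\tau$ is strictly increasing and

$$v(\tau(y))=y+\Phi_0(\tau(y))+J(\tau(y)). \tag{3.3.1}$$

Exhaust the action space of each program by the interiors of an increasing sequence of compact sets. Let $\Phi_1,\Phi_2,\dots$ be the indefinite integrals of the corresponding bounds $b$. Choose a null Borel set $Z$ outside which every $\Phi_i$ is differentiable, $\Phi_0'=h$, and one of the two alternatives in the statement holds.

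Each $\Phi_i\circ\tau$, $i\ge0$, has bounded variation and maps $\tau^{-1}(Z)$ into the null set $\Phi_i(Z)$. It is therefore differentiable almost everywhere, with derivative zero almost everywhere on $\tau^{-1}(Z)$ by (F2). By (F3), $(J\circ\tau)'=0$ almost everywhere.

The programs with data $F(a,\tau(y))$ are calm wherever all the $\Phi_i\circ\tau$ are differentiable. Apply Theorem 5 to each of them, with the function $v\circ\tau$. Choose $y$ outside all the null sets encountered, such that $\tau'(y)$ is finite and the branch has a stationary pair at $t=\tau(y)$. The last requirement excludes only countably many $y$. By (3.2.1) and (3.3.1), there are $y_j\to y$ with

$$\lim_j\frac{\ell_t(\tau(y_j))-\ell_t(t)}{y_j-y}=(v\circ\tau)'(y)=1+(\Phi_0\circ\tau)'(y). \tag{3.3.2}$$

If $t\in Z$, the right side is $1$. The left side is $0$, since for a suitable $i$ its numerator is bounded by $(1+|\lambda(t)|)\,|\Phi_i(\tau(y_j))-\Phi_i(t)|$.

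If $t\notin Z$, the right side is $1+h(t)\tau'(y)$. Under the first alternative, the left side is at most $h(t)\tau'(y)$. Under the second, the middle term is at most $h(t)\tau'(y)$. Every case contradicts (3.3.2). ■

We can now state the main result.

**Theorem 7** *Under Assumption 1, let $v$ be a branch.*

*(a) If $v$ has no upward jumps and $e^+\le h$ almost everywhere for an integrable $h$, then*

$$v(t_1)-v(t_0)\le\int_{t_0}^{t_1}h\qquad\text{for all }t_0<t_1.$$

*In particular, $v$ has bounded variation.*

*(b) If $v$ has bounded variation and $J$ is its jump part, then $v-J$ is absolutely continuous, and $e^-\le v'\le e^+$ almost everywhere.*

**Proof.** Part (a) is Lemma 6 with $J=0$.

In (b), $v'$ exists almost everywhere and is integrable. By Lemma 6, $v(t)-J(t)-\int_0^tv'$ is nonincreasing. Replacing $(f,\lambda,v)$ by $(-f,-\lambda,-v)$ shows that it is also nondecreasing, hence constant. Finally, by Theorem 5, $v'(t)$ is a limit of difference quotients of $\ell_t$ at $t$ for almost every $t$. ■

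**Corollary 8** *Under Assumption 1, let $v$ be a branch for which $e(t)$ exists almost everywhere. The following are equivalent:*

*(i) $v$ is continuous and $e$ has an integrable upper bound;*

*(ii) $v$ is continuous and has bounded variation;*

*(iii) $e$ is integrable, and for every $t$,*

$$v(t)=v(0)+\int_0^t\partial_tL(a(\sigma),\lambda(\sigma);\sigma)\,d\sigma.$$

**Proof.** Theorem 7(a) gives (i)⇒(ii), and Theorem 7(b) gives (ii)⇒(iii). The implication (iii)⇒(i) is immediate. ■

Condition (ii) does not involve the selection. Once the formula holds for one choice of stationary pairs, it holds for every choice with the same values for which $e$ exists almost everywhere.

For the optimal value $V$, a constraint qualification thus serves only to supply multipliers and verify (i) or (ii). With $C^1$ data and uniformly compact, nonempty feasible sets, MFCQ at the optimal solutions does this ([8]).

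### 3.4 Fixed Choice Sets

When the constraints do not move, the multipliers drop out of the envelope.

**Corollary 9** *Let Assumption 1 hold with a single bound $b$ for all $a\in A$. Let $g$ be independent of $t$, and let each $f(a,\cdot)$ be differentiable. Suppose that a decision rule $a:[0,1]\to A$ satisfies the conditions of Definition 1, with some multiplier, at all but countably many $t$. Then*

$$f(a(t),t)=f(a(0),0)+\int_0^t\partial_tf(a(\sigma),\sigma)\,d\sigma\quad\text{for all }t$$

*if and only if $t\mapsto f(a(t),t)$ is continuous.*

**Proof.** Here $\ell_t(t')=f(a(t),t')$, so $|e|\le b$ almost everywhere. Apply Corollary 8. ■

The formula is that of Milgrom and Segal ([11], Theorem 2). Here, however, the decision rule may move among local maxima, saddle points and degenerate critical points, and may be discontinuous everywhere. By Sinander's theorem [23], such a rule also satisfies his outer first-order condition whenever its payoff is continuous.

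## 4 Examples and Applications

We first show that the hypotheses are needed. We then turn to shadow prices and to nonconvex control.

### 4.1 Sharpness

The following construction is a variant of known examples that go back to Whitney [25] (see also Ferrera [7]).

**Proposition 10** *For each $n\ge2$ there is a function $w:\mathbb R^n\to[0,1]$, of class $C^{n-1,\alpha}$ for every $\alpha<1$, with the following property. Every continuous $v:[0,1]\to[0,1]$ is a branch with $e\equiv0$ for the unconstrained objective $f(a,t)=w(a)$. After adding one $C^\infty$ constraint, $v$ is the optimal value, every feasible point is a KKT point, and $e\equiv0$ for every choice of multipliers.*

**Proof.** Let $K$ be the Cantor set of sums $\sum_{j\ge1}\varepsilon_j2^{-j}/j$, with $\varepsilon_j\in\{0,1\}$. It has $2^{j-1}$ gaps of generation $j$, each of length at least $2^{-j}/(j(j+1))$. Put $\beta=2^n$.

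Let $\omega_j$ vanish on $(-\infty,0]$ and be locally constant outside the gaps of generation $j$. Across each of these gaps, let it rise by $\beta^{-j}(\beta-2)/(\beta-1)$, following a rescaled copy of a fixed nondecreasing $C^\infty$ step. The $C^{n-1,\alpha}$ norm of $\omega_j$ is $O(j^{2n}2^{-(1-\alpha)j})$. Hence $\omega=\sum\omega_j$ is $C^{n-1,\alpha}$ for every $\alpha<1$, and $\omega'=0$ on $K$.

Adding up the rises to the left of a point of $K$ gives

$$\omega\Big(\sum_j\varepsilon_j2^{-j}/j\Big)=\sum_j\varepsilon_j\beta^{-j}.$$

Set $w(a)=\sum_{i=1}^n2^{i-1}\omega(a_i)$. Then $0\le w\le1$ and $\nabla w=0$ on $K^n$. The values of $w$ on $K^n$ run through all expansions in base $\beta$, so $w(K^n)=[0,1]$. This proves the first claim.

For the second, take a $C^\infty$ function $g\ge0$ whose zero set is the compact set $\{(a,t):a\in K^n,\ w(a)=v(t)\}$. Its full gradient vanishes on that set. ■

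Two other hypotheses are needed even with $C^\infty$ data.

First, the countable exceptional set in Definition 2 cannot be replaced by a null set. If a smooth function on $\mathbb R^2$ has every dyadic rational as a critical value, the Cantor function is a stationary value almost everywhere, with $e=0$.

Second, the action must be finite dimensional. Following Kupka [9], consider $f(a)=\sum_{j\ge1}2^{-j}(3a_j^2-2a_j^3)$ on the space of bounded sequences. Every sequence of zeros and ones is critical, so the critical values fill $[0,1]$.

### 4.2 Shadow Prices with Nonconvexities

Let $t$ be the endowment of a resource, and consider

$$V(t)=\sup\{f(a):g^1(a)\le t,\ g^i(a)\le0\text{ for }i\ge2\}.$$

The value may jump when a new part of the feasible set becomes available. The multipliers measure all of the remaining growth.

**Proposition 11** *Let $f$ and $g$ be $C^{n-1,1}$, and let $V$ be finite on $[0,1]$. Suppose that, for all but countably many $t$, some optimal solution has a KKT multiplier. Then for every selection $\lambda(t)$ of such multipliers,*

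$$V(1)-V(0)=\int_0^1\lambda_1(t)\,dt+\sum_{t\in[0,1]}\big(V(t+)-V(t-)\big),$$

*where $V(0-)=V(0)$ and $V(1+)=V(1)$.*

**Proof.** $V$ is a nondecreasing branch with $e=\lambda_1$. Apply Theorem 7(b). ■

The same proof applies when the decision maker also chooses among countably many technologies.

### 4.3 Sufficiency in Nonconvex Optimal Control

Given an initial condition $(t,x)\in[0,T]\times\mathbb R^m$, consider the problem of maximizing

$$\int_t^Tr(\sigma,y,c)\,d\sigma+\varphi(y(T))$$

subject to

$$\dot y=\mu(\sigma,y,c),\qquad y(t)=x,\qquad c(\sigma)\in U,\qquad\psi(y(T))\le0.$$

The maps $r,\mu,\varphi,\psi$ are $C^\infty$ on the whole of their Euclidean spaces, and $U\subset\mathbb R^l$ is arbitrary. A path is *admissible* if its control is bounded and measurable and it meets these constraints. Let $\Omega$ be the set of initial conditions from which an admissible path exists. Put

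$$H(\sigma,y,p,c)=r+p\cdot\mu,\qquad H^*(\sigma,y,p)=\sup_{c\in U}H(\sigma,y,p,c).$$

A *normal extremal* is an admissible path with an absolutely continuous costate $p$ and a vector $\nu\ge0$ such that

$$\dot p=-\nabla_yH\ \text{ and }\ H=H^*\ \text{ a.e.},\qquad p(T)=(\nabla\varphi-\nu\nabla\psi)(y(T)),\qquad\nu\cdot\psi(y(T))=0.$$

A *regime* is a $C^\infty$ map $\kappa(\sigma,y,p,\theta)$ from an open set into $U$, where $\theta$ is an optional finite dimensional parameter. Examples are a vertex of $U$, a smooth solution of the first-order conditions on a face of $U$, and a smooth singular feedback.

Fix a countable list of regimes. An extremal has *finite type* if there are dates $t=\tau_0<\dots<\tau_N=T$, listed regimes $\kappa_i$ and constants $\theta_i$ such that

$$c(\sigma)=\kappa_i(\sigma,y(\sigma),p(\sigma),\theta_i)\qquad\text{on }(\tau_{i-1},\tau_i),$$

with the closed arc contained in the domain of $\kappa_i$. No bound on $N$ is imposed, and switches may be degenerate.

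**Lemma 12** *There is a countable family of $C^\infty$ programs, with finite dimensional actions and parameter $(t,x)\in\mathbb R^{1+m}$, with the following property. The payoff of each normal extremal of finite type from $(t,x)$ is the value of a stationary pair at $(t,x)$ for which*

$$\nabla_xL=p(t),\qquad\partial_tL=-H^*(t,x,p(t)).$$

**Proof.** Fix a finite sequence of regimes. Let the action $a$ consist of an initial costate, the switching dates and the constants $\theta_i$. Solve the state and costate equations forward from $(t,x)$ under the successive regimes. Let $f$ be the resulting payoff, and let $g=\psi(y(T))$.

These maps are $C^\infty$ on the open set where the dates are strictly ordered and the solution exists within the domains of the regimes. Cover that set by countably many open sets, on each of which $(f,g)$ agrees with a globally defined $C^\infty$ map. Doing so for every finite sequence of regimes gives the family.

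Take an extremal of finite type, with its action $a$, costate $p$ and multiplier $\nu$. Let $\delta$ denote the derivative, at this extremal, in any one coordinate of $(a,t,x)$. The perturbed controls take values in $U$, so the maximum condition gives $\nabla_cH\cdot\delta c=0$ inside each arc. With the costate equation, this gives

$$\delta r=\nabla_cH\cdot\delta c-\frac d{d\sigma}(p\cdot\delta y)=-\frac d{d\sigma}(p\cdot\delta y). \tag{4.3.1}$$

By continuity, $H=H^*$ at both ends of each arc. Let $\xi_j$ be the total derivative of $y(\tau_j)$, which equals $\delta y+\mu\,\delta\tau_j$ computed on either adjacent arc. Integrating (4.3.1),

$$\delta\int_{\tau_{i-1}}^{\tau_i}r\,d\sigma=\Big[H^*\,\delta\tau_j-p(\tau_j)\cdot\xi_j\Big]_{j=i-1}^{j=i}.$$

The sum over $i$ telescopes. We have $\delta\tau_N=0$, and the terminal term $\varphi-\nu\cdot\psi$ contributes $p(T)\cdot\xi_N$. Therefore

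$$\delta(f-\nu\cdot g)=p(t)\cdot\delta x-H^*(t,x,p(t))\,\delta t.$$

This gives stationarity of $(a,\nu)$ and both formulas. ■

**Theorem 13** *Assign to each $(t,x)\in\Omega$ with $t<T$ a normal extremal of finite type. Let $W(t,x)$ be its payoff, and put $W(T,x)=\varphi(x)$. The assigned extremals are all globally optimal if and only if $\sigma\mapsto W(\sigma,y(\sigma))$ has no upward jumps along any admissible path. In particular, they are all optimal if $W$ is continuous on $\Omega$.*

**Proof.** If the extremals are optimal, then $W(\sigma,y(\sigma))+\int_t^\sigma r$ is nonincreasing along admissible paths, by the principle of optimality. So $W$ has no upward jumps along them.

Conversely, let $(y,c)$ be any admissible path from $(t,x)$. It is Lipschitz and stays in $\Omega$. Evaluated at the parameter $(\sigma,y(\sigma))$, the programs of Lemma 12 satisfy Assumption 1 on $[t,T]$, and $v(\sigma)=W(\sigma,y(\sigma))$ is a branch.

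Let $p_\sigma$ be the initial costate of the extremal assigned to $(\sigma,y(\sigma))$. For almost every $\sigma$,

$$e(\sigma)=p_\sigma\cdot\mu(\sigma,y,c)-H^*(\sigma,y,p_\sigma)\le-r(\sigma,y,c).$$

Theorem 7(a) gives $\varphi(y(T))-W(t,x)\le-\int_t^Tr$. Hence the path earns at most $W(t,x)$. ■

Sufficiency theorems for families of extremals go back to Weierstrass. In control theory they were developed by Boltyanskii [4], Young [26], and Piccoli and Sussmann [17], whose weak continuity condition resembles ours. Those theorems require the family to be organized regularly: into cells or smooth subfamilies, or through differentiable dependence on the initial condition outside a thin set.

Theorem 13 imposes no relation between the extremals assigned to different initial conditions, except through their payoffs, and no bound on the costates. On the other hand, [17] allows less smooth data and infinitely many switches.

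Some smoothness is necessary. Take $m\ge2$, $\mu=c$, $U=\mathbb R^m$, $r=0$ and no terminal constraint, and let $\varphi$ be the function $w$ of Proposition 10. From $(t,x)$, move at constant velocity to a critical point of $w$ with value $w(x)$. This is an extremal with $p\equiv0$ in the regime $\kappa=\theta$. Its payoff $W(t,x)=w(x)$ is continuous, yet the optimal value is $1$ for $t<T$.

### 4.4 Discounted Problems with Several Steady States

In nonconvex growth models (Skiba [24]), one computes the extremals that converge to saddle points and chooses among them by comparing payoffs. We show that continuity of the resulting payoff verifies optimality, for any number of state variables.

Let $r$, $\mu$ and the regimes be independent of time. The objective is $\int_0^\infty e^{-\rho\sigma}r\,d\sigma$, with $\rho>0$, and controls are locally bounded and measurable. A *saddle path* satisfies the maximum condition and the current value costate equation $\dot p=\rho p-\nabla_yH$, and has finitely many arcs in listed regimes.

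We require its last arc to use a regime $\kappa(y,p)$ and to converge to a rest point of the associated state-costate system, in the domain of $\kappa$. This rest point must be hyperbolic, with a stable subspace that projects isomorphically onto the state space.

**Theorem 14** *Assign a saddle path to each $x$ in a set $X\subset\mathbb R^m$, and suppose that its payoff $W(x)$ is continuous on $X$. Let $(y,c)$ be any path from $x$ that stays in $X$, has a convergent payoff, and satisfies $\limsup_{t\to\infty}e^{-\rho t}W(y(t))\ge0$. Then its payoff is at most $W(x)$.*

**Proof.** Hyperbolic rest points are isolated, so only countably many occur. Near each, the stable manifold is the graph of a $C^\infty$ map $p=\pi(y)$. The feedback $\kappa(y,\pi(y))$ is locally exponentially stable, so each derivative of its flow in the initial state is bounded uniformly in time. Its discounted payoff $\varphi$ is therefore $C^\infty$ near the steady state. Using a cutoff, we may take $\varphi$ to be globally defined.

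A saddle path eventually follows one of these feedbacks. Integrating the discounted form of (4.3.1) along its tail shows that $\nabla\varphi$ equals the costate at all large dates.

Now start the path assigned to $x$ at date $t$, and stop it at a large integer date $T$. It is a normal extremal of finite type for the return $e^{-\rho\sigma}r$ and terminal payoff $e^{-\rho T}\varphi$, with costate $e^{-\rho\sigma}p$ and the regimes rewritten accordingly. Its payoff is $e^{-\rho t}W(x)$.

There are countably many pairs $(T,\varphi)$. By Lemma 12, along the competing path $e^{-\rho t}W(y(t))$ is a continuous branch on every compact interval. As in Theorem 13, its envelope is at most $-e^{-\rho t}r(y,c)$. Theorem 7(a) gives

$$W(x)\ge\int_0^te^{-\rho\sigma}r(y,c)\,d\sigma+e^{-\rho t}W(y(t)).$$

Take the upper limit as $t\to\infty$. ■

## 5 APPENDIX: Terminology and Facts from Real Analysis

A real function $v$ on a compact interval has *no upward jumps* if

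$$\limsup_{t'\downarrow t}v(t')\le v(t)\le\limsup_{t'\uparrow t}v(t')$$

at every $t$, with only the meaningful inequality required at an endpoint. Continuous functions and nonincreasing functions have this property, and adding a continuous function preserves it.

A *jump function* on $[0,1]$ is a sum $\sum_ic_i\mathbf 1_{I_i}$ with $\sum|c_i|<\infty$, where each $I_i$ is $[t_i,1]$ or $(t_i,1]$. A function of bounded variation is the sum of a continuous function and a jump function vanishing at $0$, called its *jump part*. It has *no Cantor part* if the continuous summand is absolutely continuous.

**(F1)** If $Q$ is a polynomial of degree at most $k$ on $\mathbb R^N$ and $B$ is a ball of radius $r$, then $\sup_B|\partial^\alpha Q|\le C(N,k)\,r^{-|\alpha|}\sup_B|Q|$. This follows by rescaling from the equivalence of norms in finite dimension.

**(F2)** If a real function on an interval is differentiable at each point of a set $E$ and maps $E$ into a null set, then its derivative vanishes almost everywhere on $E$ (Serrin and Varberg [22], Theorem 1).

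**(F3)** If $J$ is a jump function and $\tau$ is increasing, then $(J\circ\tau)'=0$ almost everywhere. This follows from Fubini's theorem on termwise differentiation of series of monotone functions (Saks [19]).
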